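# The Exact First Stage of Peers-of-Peers Instruments on Erdős–Rényi Networks

Claude

*Autonomous unpublished manuscript*

## Abstract

Canen and Chadha (2026) bound from above the first-stage coefficient of friends-of-friends instruments on an Erdős–Rényi network with $n$ nodes and expected degree $d$, under a stability condition on the peer effect $\beta$. We remove that condition and find the exact order of the coefficient, for typical $\beta$, over the whole range $n^{-1/2}\ll d\le n/2$. The coefficient has a finite nonzero limit when $d\to0$, and Cauchy fluctuations when $d\to\infty$. We then show that the instrument is strong when $d\le1$ and weak once $d$ exceeds a constant, because eigenvalues of the network near $1/\beta$ amplify the noise. If the adjacency matrix is divided by $\omega\sqrt d$ and $1\ll d\ll n$, strength changes sharply at $\omega=2|\beta|$. With normal errors and $d=o(n)$, two-stage least squares in the unscaled model is consistent even when the instrument is weak, and its usual $t$-test is asymptotically conservative.

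## 1 Introduction

Studies of peer effects commonly let a person's outcome respond linearly to the outcomes and characteristics of her contacts. If $A$ is the adjacency matrix of the network and $\iota$ is a vector of ones, the model is

$$Y=\alpha\iota+\beta AY+\gamma X+\delta AX+\varepsilon. \tag{1}$$

Outcomes are determined jointly, so $AY$ is endogenous (Manski, 1993). The usual remedy is to instrument it with the characteristics of peers of peers (Kelejian and Prucha, 1998; Bramoullé, Djebbari and Fortin, 2009). How well this works depends on the network.

Canen and Chadha (2026), henceforth CC, take up this question for Erdős–Rényi graphs. Their main result, Proposition 1, bounds the first-stage coefficient $\pi_n$:

$$|\pi_n|\le \frac{c}{\sqrt{d+d^3/n}}\qquad\text{provided that}\qquad|\beta|\,\lambda_{\max}(A)<1. \tag{2}$$

This leaves three gaps. The bound is one-sided. For fixed $\beta\neq0$, its hypothesis fails with probability tending to one unless $d$ vanishes polynomially fast. Finally, the size of a coefficient does not determine whether an instrument is weak, since that also depends on the noise.

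Our first contribution is the exact order of $\pi_n$ at every density, without the stability condition. Our second concerns the concentration parameter of the residualized instrument. Table 1 summarizes both. The results hold for typical $\beta$, meaning outside sets of arbitrarily small Lebesgue measure. Some such restriction is unavoidable, as Section 3.2 explains.

**Table 1.** The first stage on Erdős–Rényi networks.

| Expected degree | Bound (2) | Exact order of $\pi_n$ | Instrument |
|---|---|---|---|
| $n^{-1/2}\ll d\ll1$ | $d^{-1/2}$ | limit $(\beta\gamma+\delta)/(1-2\beta^2)$ | strong |
| $d$ constant | $1$ | $1$ | strong if $d\le1$, weak if $d\ge d_0$ |
| $1\ll d\le\sqrt n$ | $d^{-1/2}$ | $d^{-3/2}+\lvert\delta\rvert d/n$ | weak |
| $\sqrt n\le d\le n/2$ | $\sqrt n\,d^{-3/2}$ | $nd^{-7/2}+\lvert\delta\rvert/d$ | weak |

Weakness has a spectral cause. The operator $(I-\beta A)^{-1}$ magnifies the errors along eigenvectors whose eigenvalues lie near $1/\beta$. For $d\ge d_0$ the nearest eigenvalues are within a distance of order $\sqrt d/n$, and the resulting noise is as large as the signal. We also find how much scaling removes this effect, and what it implies for two-stage least squares (TSLS).

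Section 2 reviews earlier work and Section 3 states the results. Section 4 compares them with existing simulations, and Section 5 concludes. Proofs are in Appendix A.

## 2 Related Literature

Lee (2004) shows that estimators of spatial autoregressions can converge slowly when units have many neighbors. Hayes and Levin (2024) show that neighborhood averages become collinear as degrees grow. Wang and Jadbabaie (2025) obtain a TSLS error of order $d/\sqrt n$ for row-normalized random graphs with $d\ll\sqrt n$, and give conditions for strong identification with neighborhood sums. Tchuente (2019) relates identification to the number of distinct eigenvalues of the network. CC is the closest paper. It also gives a spectral formula for the first-stage covariance and discusses sign changes and ill-conditioning near the stability boundary. To our knowledge, none of these papers gives asymptotics when $1/\beta$ lies inside the spectrum.

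Our tools come from spectral theory. The Cauchy law for resolvents at a random real argument goes back to Boole's identity, and we use the argument of Aizenman and Warzel (2015). We also need a local semicircle law. Such laws for Erdős–Rényi graphs are due to Erdős, Knowles, Yau and Yin (2013), He, Knowles and Marcozzi (2019), and Alt, Ducatez and Knowles (2021). The preprint arXiv:2612.28928 treats diverging degree, and Arras and Bordenave (2023) treat the limiting tree at large constant degree.

Lemma 6 proves the version we need. It is auxiliary, and we claim no novelty for it. Its proof borrows fluctuation averaging from Erdős et al., the separation of atypical vertices from Alt et al., and induction over scales from Cacciapuoti, Maltsev and Schlein (2015).

## 3 Instrument Strength in the Linear-in-Means Model

### 3.1 Model

We study (1) with the unscaled adjacency matrix, which is the baseline specification of CC.

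**Assumption 3.1.**

1. $A$ is the adjacency matrix of $G(n,p)$, where $p=p_n\le1/2$ and $d=np$ satisfies $nd^2\to\infty$.
2. The $X_i$ are i.i.d. scalars with mean zero, variance one and finite fourth moment. The $\varepsilon_i$ are i.i.d. with mean zero and variance $\sigma^2>0$. These laws do not depend on $n$, and $A,X,\varepsilon$ are independent.
3. $\alpha,\gamma,\delta$ are fixed, and $(\gamma,\delta)\ne(0,0)$.

This assumption is maintained throughout. Let $D$ be the diagonal matrix of degrees, and put $Q=A^2-D$ and $\kappa=\beta\gamma+\delta$. The instrument is $QX$. The condition $nd^2\to\infty$ is necessary: if $nd^2$ stays bounded, then $Q=0$ with probability bounded away from zero.

### 3.2 Measuring the First Stage

The coefficient in (2) is the variance-normalized covariance

$$\pi_n=\frac{\mathbb E[(QX)'AY\mid A]}{\mathbb E[\|QX\|^2\mid A]}=\frac{\operatorname{Tr}\big(QA(I-\beta A)^{-1}(\gamma I+\delta A)\big)}{\|Q\|_F^2}.$$

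We condition on the network, as CC do in their Lemma 1. Their Proposition 1 also averages over $A$, but stability cannot hold for every realization of $G(n,p)$ when $n$ is large.

Let $M_W$ be the projection off the included regressors $W=(\iota,X,AX)$. The residualized instrument is $Z=M_WQX$, and the first-stage estimate is $\hat\pi=Z'AY/Z'Z$. The concentration parameter is

$$\mu_n^2=\frac{\mathbb E[\hat\pi\mid A,X]^2}{\operatorname{Var}(\hat\pi\mid A,X)}.$$

No result covering constant $d$ can hold for every $\beta$. In that regime each finite tree occurs as a component with probability tending to one, and tree eigenvalues are dense in $\mathbb R$ (Salez, 2015). So $I-\beta A$ is singular with probability tending to one for a dense set of $\beta$. We therefore use the following convention.

**Definition 3.1 (Typical peer effects).** Fix a compact interval $\mathcal B$ of positive length with $0\notin\mathcal B$. Draw $\beta$ uniformly from $\mathcal B$, independently of $(A,X,\varepsilon)$. Write $O_*$ and $o_*$ for $O_P$ and $o_P$ on this enlarged space. Write $V_n\gtrsim_*s_n$ if $s_n/|V_n|=O_*(1)$, and $V_n\asymp_*s_n$ if also $V_n=O_*(s_n)$. Following Staiger and Stock (1997) and CC, call the instrument *weak* if $\mu_n=O_*(1)$ and *strong* if $1/\mu_n=o_*(1)$.

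The draw only measures sets of parameters; $\pi_n$ and $\mu_n$ are computed at fixed $\beta$. Thus $V_n=O_*(s_n)$ means that for each $\epsilon>0$ there is a $C$ such that, for large $n$, $\mathbb P_\beta(|V_n|>Cs_n)\le\epsilon$ outside a set of $\beta$ of measure at most $\epsilon$. That set may depend on $n$.

### 3.3 Peers-of-Peers Instruments in Random Graphs

#### 3.3.1 Theoretical Results

**Proposition 1 (Exact order of the variance-normalized covariance).**

(i) *If $d\to0$, then $\pi_n=\kappa/(1-2\beta^2)+o_*(1)$.*

(ii) *If $d$ converges to a positive constant, then $\pi_n\asymp_*1$.*

(iii) *If $d\to\infty$, then*

$$(nd^2+d^4)\,\pi_n=\frac{\kappa}{\beta^3}\,n\sqrt{\frac d{1-p}}\;\mathcal C_n-\frac\delta\beta\,d^3\,(1+o_*(1)),$$

*where $(\mathcal C_n,\beta)$ converges in distribution to $(\mathcal C,\beta)$, with $\mathcal C$ standard Cauchy and independent of $\beta$.*

*Consequently, along every sequence allowed by Assumption 3.1,*

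$$\pi_n\asymp_*\begin{cases}1,& d\le1,\\[4pt] \dfrac{n\sqrt d+|\delta|d^3}{nd^2+d^4},& d>1.\end{cases}$$

The rate in (2) therefore survives without stability. It is sharp only when $d\asymp1$, or when $d\asymp n$ and $\delta\neq0$.

CC argue that the estimand diverges as $d\to0$. Part (i) shows that it converges, and that its sign reverses at $|\beta|=1/\sqrt2$. Under their stability condition, the same limit holds with no exceptional set.

**Proposition 2 (The stable case).** *Fix any $\beta\ne0$. Let $k=\lceil\beta^{-2}\rceil$ and $\mathcal S_n=\{|\beta|\lambda_{\max}(A)<1\}$. If $nd^k\to\infty$, then $\mathbb P(\mathcal S_n)\to0$. If $nd^k=O(1)$, then on $\mathcal S_n$*

$$\pi_n=\frac{\kappa}{1-2\beta^2}+o_P(1),\qquad\text{and, when }\kappa\neq0,\qquad \mu_n^{-2}=O_P\Big(\frac1{nd^2}\Big).$$

So when $\kappa\ne0$, weak instruments at a fixed $\beta$ arise only where the hypothesis of (2) fails. The next result locates them.

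**Proposition 3 (Strong and weak regimes).**

(i) *If $\limsup d\le1$, the instrument is strong.*

(ii) *There is a constant $d_0$, depending only on $\mathcal B$, such that the instrument is weak whenever $d_0\le d\le n/2$.*

CC suggest isolated nodes as a source of weakness at bounded degree. Yet more than a third of the nodes are isolated when $d\le1$, and the instrument is strong. Such graphs have few distinct eigenvalues, so a typical $1/\beta$ is not too close to any of them.

#### 3.3.2 Scaling

CC propose replacing $A$ by $A/w_n$, with $w_n$ of the order of $\lambda_{\max}(A)$ and hence at least of order $d$. The boundary between weak and strong instruments lies at the smaller order $\sqrt d$.

**Proposition 4 (Sharp threshold under scaling).** *Replace $A$ by $A/w_n$ in (1). Suppose that $d\to\infty$, $d=o(n)$ and $w_n/\sqrt d\to\omega\in(0,\infty)$. The instrument is strong if $2|\beta|<\omega$ on $\mathcal B$, and weak if $2|\beta|>\omega$ on $\mathcal B$.*

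The threshold is the edge of the bulk of the spectrum. Stability fails on both sides of it.

### 3.4 Estimation and Testing

Return to the unscaled model. Let $\hat\beta=Z'Y/Z'AY$ be the TSLS estimator. Let $T_n$ be its homoskedastic $t$-statistic at the true $\beta$, and let $F_n$ be the usual first-stage $F$-statistic.

**Proposition 5 (TSLS without stability).** *Suppose that the errors are normal and $d=o(n)$. Then*

$$\hat\beta-\beta=O_*\Big(\frac1{d\sqrt n}+\sqrt{\frac dn}\Big),\qquad T_n^2=(1+o_*(1))\,\frac{N_n^2}{1+N_n^2/F_n},$$

*where $N_n$ is standard normal. If $d_0\le d=O(1)$, then also $F_n=O_*(1)$.*

The $t$-test is therefore asymptotically conservative. At a large constant degree, TSLS is $\sqrt n$-consistent although $F_n$ stays bounded. The formula for $T_n^2$ has the form of the classical weak-instrument identity with zero endogeneity (see Lee, McCrary, Moreira and Porter, 2022).

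## 4 Comparison with Monte Carlo Evidence

We ran no new simulations, but Table 2 of CC shows several of these patterns. For $\beta=0.4666$ and $d=0.25$, the $F$-statistic goes from 28 to 819 as $n$ goes from 250 to 2000. For $d=2$ it stays below 2.2, while the estimates remain between 0.466 and 0.478 and the coverage of the $t$-interval is at least 0.999. For $d=0.25$, the first-stage correlation is positive at $\beta=0.4666$ and negative at $\beta=0.95$, matching the sign of $1-2\beta^2$.

The comparison is only qualitative. Their covariate is not centered, we have not shown that $d_0\le2$, and some of their $F$-statistics are still small at $d=0.75$ and $d=1$.

## 5 Conclusion

For typical peer effects, we have found the exact order of the first-stage coefficient on Erdős–Rényi networks, and traced weak instruments to eigenvalues near $1/\beta$. One range remains unresolved. For constant $d\in(1,d_0)$, Propositions 1 and 5 apply, but we do not determine whether $\mu_n$ stays bounded. We have not tried to optimize $d_0$.

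## Appendix A: Proofs and Additional Results

Sections A.1 and A.2 use Lemmas 4–6, which are proved independently in Section A.3.

Put $t=1/\beta$. It has a bounded density on a compact interval that excludes zero. Let

$$R(z)=(A-z)^{-1},\qquad R=R(t),\qquad v=d(1-p),\qquad B=A-\mathbb EA,\qquad H=B/\sqrt v.$$

Let $\lambda_j,u_j$ be the eigenvalues and orthonormal eigenvectors of $A$. Nodes are denoted $x,y$, and $D_x$ is the degree of $x$. The norm $\|\cdot\|$ is Euclidean or spectral, and $c,C$ are positive constants that may change from line to line.

Set $U_0=\alpha\iota+\gamma X+\delta AX$ and $U=U_0+\varepsilon$. Since $(I-\beta A)^{-1}=-tR$ and $AR=I+tR$,

$$Y=-tRU,\qquad \mu_n=\frac{|Z'ARU_0|}{\sigma\|ARZ\|},\qquad \|Q\|_F^2\,\pi_n=-\kappa t^3\operatorname{Tr}(QR)-\delta t\operatorname{Tr}A^3. \tag{A.1}$$

If $M$ is a function of $(A,t)$, then $X'MX$ has conditional variance at most $C\|M\|_F^2$. Hence

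$$X'MX=\operatorname{Tr}M+O_*(\|M\|_F),\qquad \|MX\|=O_*(\|M\|_F). \tag{A.2}$$

By passing to subsequences, we may assume that $d\to d_\infty\in[0,\infty]$.

### A.1 Proofs

We begin with three counting facts. The number of copies of a fixed tree or cycle is asymptotic in probability to its mean whenever that mean diverges (Janson, Łuczak and Ruciński, 2000, Chapter 3).

**(G1)** The quantity $\|Q\|_F^2=\operatorname{Tr}(QA^2)$ is twice the number of two-edge paths plus eight times the number of four-cycles. It therefore equals $(1+o_P(1))(nd^2+d^4)$. Also $\operatorname{Tr}(QA)=\operatorname{Tr}A^3=O_P(d^3)$, and this equals $(1+o_P(1))d^3$ if $d\to\infty$.

**(G2)** Suppose $d\to0$. The matrix $Q$ vanishes on components with at most two nodes. A given two-edge path is a whole component with conditional probability $1-o(1)$, so there are $(1+o_P(1))nd^2/2$ such components.

Call the other components with at least three nodes *exceptional*, and let $Q_e$ be the restriction of $Q$ to them. By (G1), $\|Q_e\|_F^2=o_P(nd^2)$. Every exceptional node or edge lies on a two-edge path, so there are $o_P(nd^2)$ of them.

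**(G3)** Suppose $d=O(1)$, and let $M$ be a fixed nonempty product of copies of $A$ and $Q$. Then $\mathbb E\|M\|_F^2+\mathbb E\|M\iota\|^2$ is $O(nd)$, and it is $O(nd^2)$ if some factor is $Q$. Indeed, these norms count copies of finitely many connected graphs with $k\ge2$ nodes, or $k\ge3$ nodes in the second case. Each has expected count at most $nd^{k-1}$.

*Proof of Proposition 1.* (i) A component that is a two-edge path contributes $2$ to $\|Q\|_F^2$ and $-2\beta^3/(1-2\beta^2)$ to $\operatorname{Tr}(QR)$. The entries of $Q_e$ are nonnegative integers, so

$$\sum_j|u_j'Q_eu_j|\le\sum_{x,y}(Q_e)_{xy}\le\|Q_e\|_F^2.$$

Lemma 4(a) gives $\operatorname{Tr}(Q_eR)=o_*(nd^2)$. The claim follows from (A.1), (G1) and (G2).

(ii) Put $c_j=u_j'Qu_j$. By Cauchy–Schwarz and (G3),

$$\sum_j|c_j|(1+|\lambda_j|^3)\le\|Q\|_F(\sqrt n+\|A^3\|_F)=O_P(n).$$

Also $\sum_jc_j\lambda_j^2=\|Q\|_F^2=(1+o_P(1))nd^2$. Lemma 4(b) gives $\operatorname{Tr}(QR)\asymp_*n$. Now use (A.1) and $\operatorname{Tr}A^3=O_P(1)$.

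(iii) Fix $z$ in the upper half-plane and apply Lemma 6(a) at the point $(z+p)/\sqrt v$. The truncation in that lemma is eventually inactive, because $|\sqrt vR_{xx}(z)|\le\sqrt v/\operatorname{Im}z$. We obtain

$$\frac1n\sum_x\big|\sqrt v\,R_{xx}(z)-\mathrm i\big|=o_P(1). \tag{A.3}$$

By Lemma 4(c), $\sqrt v\operatorname{Tr}R/n$ converges to a standard Cauchy variable independent of $t$.

Next split the nodes according to whether $|D_x-d|\le d^{2/3}$. Use (A.3) on the first group. On the second, use $|R_{xx}(\mathrm i)|\le1$ and $\mathbb E(D_x-d)^2\le2d$. This gives

$$\sum_x|D_x-d|\,|R_{xx}(\mathrm i)|=O_P(nd^{1/6}+nd^{1/3}).$$

Lemma 4(a), with $c_j=u_j'(D-d)u_j$, now yields $\operatorname{Tr}((D-d)R)=o_*(n\sqrt d)$. Substitute

$$\operatorname{Tr}(QR)=nt+(t^2-d)\operatorname{Tr}R-\operatorname{Tr}((D-d)R)$$

into (A.1) and use (G1). This proves (iii). The final assertion follows because $\kappa\ne0$ almost surely and the Cauchy law has no atoms. ∎

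**Lemma 1 (The residualized instrument).** *Write $Z=QX-a_0\iota-a_1X-a_2AX$. Then $\|Z\|=O_P(d\sqrt n)$, and the following hold.*

(a) *If $d=O(1)$, then $a_0,a_1,a_2=O_P(n^{-1/2})$, $\|AZ\|=O_P(d\sqrt n)$, and $\|Z-QX\|+\|A(Z-QX)\|=O_P(\sqrt d)$.*

(b) *If $d\to\infty$, then $a_1=-dp+o_P(d)$ and $a_2=O_P(\sqrt d)$.*

*Proof.* The vectors $\iota/\sqrt n$, $X/\sqrt n$ and $BX/\sqrt{nv}$ span the same space as $W$. Their Gram matrix tends to the identity in probability. This follows from (A.2) together with

$$\mathbb E\|B\iota\|^2\le nv,\qquad \|B\|_F^2=(1+o_P(1))nv,\qquad \mathbb E\|B^2\|_F^2\le C(nv^2+nv).$$

Let $\bar Q=Q-\mathbb EQ=Q-(n-2)p^2(\iota\iota'-I)$. Then $Z=M_W\bar QX$ and $\mathbb E\|\bar Q\|_F^2\le nd^2$. This bounds $\|Z\|$.

(a) Since $\|AX-BX\|=O_P(d)$, we may use $AX/\sqrt{nd}$ as the third vector. By (A.2), (G1) and (G3), the inner products of $QX$ with the three vectors are $O_P(\sqrt d)$. Hence $a_0,a_1=O_P(\sqrt{d/n})$ and $a_2=O_P(n^{-1/2})$. The norm bounds follow from (G3).

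(b) The inner products of $\bar QX$ with the three vectors are $O_P(d\sqrt n)$. The second is $O_P(d)$, because $\operatorname{Tr}\bar Q=0$. In the regression of $\bar QX$ on $(\iota,X,BX)$, the coefficient of $X$ is therefore $\bar a_1=o_P(d)$, and that of $BX$ is $a_2=O_P(\sqrt d)$. Finally, $a_1=\bar a_1+pa_2-(n-2)p^2$. ∎

**Lemma 2 (The signal at bounded degree).** *If $d=O(1)$ and $V\in\{U_0,U\}$, then $Z'ARV\asymp_*nd^2$.*

*Proof.* Suppose first that $d_\infty>0$, and put $c_j=(u_j'AZ)(u_j'V)$. Then

$$\sum_j|c_j|(1+|\lambda_j|^3)\le\|AZ\|(\|V\|+\|A^3V\|)=O_P(n).$$

By Lemma 1(a), (A.2), (G1) and (G3),

$$\sum_jc_j=Z'AV=\delta\|Q\|_F^2+O_P(\sqrt n).$$

If $\delta=0$, the same facts give $\sum_jc_j\lambda_j=Z'A^2V=\gamma\|Q\|_F^2+O_P(\sqrt n)$. In either case Lemma 4(b) applies.

Now suppose $d\to0$. The matrix $AR$ is block diagonal over components and vanishes on isolated nodes. If a set of nodes $\mathcal J$ is determined by $A$, then

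$$\mathbb E\Big[\sum_{x\in\mathcal J}V_x^2\,\Big|\,A\Big]\le C\sum_{x\in\mathcal J}(1+D_x).$$

So $V$ has norm $O_P(\sqrt{nd})$ on the non-isolated nodes, and norm $o_P(d\sqrt n)$ on the exceptional ones.

By Lemmas 1(a) and 4(a), replacing $Z$ by $QX$ changes $Z'ARV$ by $O_*(d\sqrt n)=o_*(nd^2)$. Since $\|AQX\|=O_P(d\sqrt n)$, the exceptional components then contribute $o_*(nd^2)$. Given $(A,t)$, the components that are two-edge paths contribute i.i.d. terms with mean $-2\beta\kappa/(1-2\beta^2)$. The law of large numbers and (G2) finish the proof. ∎

*Proof of Proposition 2.* If $nd^k\to\infty$, then with probability tending to one the graph contains a star with $k$ leaves. In that case $\lambda_{\max}(A)\ge\sqrt k\ge1/|\beta|$.

If $nd^k=O(1)$, then $k\ge3$ and $d\to0$. The expected number of trees on $k+2$ nodes is $O(nd^{k+1})=o(1)$. So with probability tending to one, all components have at most $k+1$ nodes. There are finitely many such graphs, and hence $\|R\|\le C$ on $\mathcal S_n$.

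This bound can replace Lemma 4(a) in the proofs of Proposition 1(i) and of Lemma 2 for $d\to0$. It also gives $\|ARZ\|=O_P(d\sqrt n)$. Both claims now follow from (A.1). ∎

Let $J$ be the number of eigenvalues with $|\lambda_j|\le1+\max_{\mathcal B}|t|$. Then

$$J\le C\operatorname{Im}\operatorname{Tr}R(\mathrm i)=C\|R(\mathrm i)\|_F^2=O_P(n/\sqrt d). \tag{A.4}$$

This follows from (A.3) when $d\to\infty$, and is trivial when $d$ is bounded.

**Lemma 3 (The noise).** *There is a $d_0=d_0(\mathcal B)$ such that $\|ARZ\|\gtrsim_*n\sqrt d$ whenever $d\ge d_0$.*

*Proof.* Fix a large $K$ and put $\ell=K\sqrt v/n$. Let $P$ be the spectral projection of $A$ on $[t-\ell,t+\ell]$, and let $\Delta=(t^2+dp)I-D$. Then

$$PZ=P\Delta X-a_0P\iota+P\big(A^2-t^2-a_2A-a_1-dp\big)X.$$

Since $\|P(A-t)\|\le\ell\to0$, Lemma 1 bounds the last term by $o_*(d)\|PX\|$. Averaging over $X$ and $t$ gives $\mathbb E[\|PX\|^2\mid A]\le C\ell J=O_P(1)$. So the last term has norm $o_*(d)$.

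Take $d_0$ so large that $t^2\le d/10$, $|t+p|\le\sqrt v$, and Lemma 6(b) applies with $\tau=1$. Enlarge it so that, with probability tending to one, at least $9n/10$ nodes satisfy $|D_x-d|\le d/10$. For $d\to\infty$ this follows from Chebyshev's and Markov's inequalities. For bounded $d$ it follows from the Poisson limit of the empirical degree distribution.

With probability at least $1-CK^{-1/3}-o(1)$, there is then a set $\mathcal J$ of at least $4n/5$ nodes, determined by $(A,t)$, on which

$$P_{xx}\ge c_0K/n,\qquad d/4\le|\Delta_{xx}|\le2d.$$

Let $M$ consist of the columns of $P\Delta/(2d)$ indexed by $\mathcal J$. Then $\|M\|\le1$ and $\|M\|_F^2\ge c_0K/80$. Condition on $A$, $t$ and the coordinates of $X$ outside $\mathcal J$, and apply Lemma 5 with $\psi=P\iota$. With probability at least $1-CK^{-1/3}-o(1)$, we get $\|PZ\|\ge cd\sqrt K$, and so

$$\|ARZ\|\ge\frac{|t|-\ell}{\ell}\,\|PZ\|\ge\frac{cn\sqrt d}{\sqrt K}.$$

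Since $K$ is arbitrary, the lemma follows. ∎

*Proof of Proposition 3.* (i) The number $k_n$ of distinct eigenvalues of $A$ is $o_P(nd^2)$. For $d\to0$ this follows from (G2). For $0<d_\infty\le1$, the components with at most $k$ nodes have boundedly many distinct eigenvalues. The expected fraction of nodes in larger components tends to the probability that a Poisson$(d_\infty)$ branching process has more than $k$ members. This probability tends to zero as $k\to\infty$.

Apply Lemma 4(d) to the norms of the projections of $AZ$ on the distinct eigenspaces. By Cauchy–Schwarz,

$$\|ARZ\|=O_*(\sqrt{k_n}\,\|AZ\|)=o_*(nd^2).$$

Lemma 2 and (A.1) give $1/\mu_n=o_*(1)$.

(ii) For bounded $d$, combine Lemmas 2 and 3. Suppose $d\to\infty$. Since $Z$ is orthogonal to $W$,

$$Z'ARU_0=t\alpha\,Z'R\iota+t(\gamma+\delta t)\,Z'RX.$$

By Lemma 3, it suffices to show that both terms are $O_*(n\sqrt d+\|ARZ\|)$.

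For the first term, the identity $(d-\mathrm i)R(\mathrm i)\iota=\iota-R(\mathrm i)(D-d)\iota$ gives $\|R(\mathrm i)\iota\|=O_P(\sqrt{n/d})$. Lemma 4(a) then gives

$$Z'R\iota=O_*(\|Z\|\,\|R(\mathrm i)\iota\|)=O_*(n\sqrt d).$$

For the second term, let $M$ be any matrix independent of $t$. Apply Lemma 4(d) to the $J$ eigenvalues counted in (A.4), and use $|\lambda_j-t|\ge c|\lambda_j-\mathrm i|$ for the others. This gives

$$\|RM\|_F=O_*\big(\sqrt{1+J}\,\|R(\mathrm i)M\|_F\big).$$

By (A.4),

$$\|R(\mathrm i)D\|_F\le d\|R(\mathrm i)\|_F+\|D-d\|_F=O_P(\sqrt n\,d^{3/4}).$$

Together with the trace estimates in the proof of Proposition 1(iii), these bounds show that

$$d|\operatorname{Tr}R|+d\|R\|_F+|\operatorname{Tr}(RD)|+\|RD\|_F=O_*(n\sqrt d). \tag{A.5}$$

Put $Z_0=Z+a_0\iota$. Then

$$RZ_0=(A+t-a_2)X+(t^2-a_2t-a_1)RX-RDX.$$

By Lemma 1(b), (A.2) and (A.5), both $\|RZ_0\|$ and $X'RZ_0$ are $O_*(n\sqrt d)$.

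It remains to bound $a_0X'R\iota$. Chebyshev's inequality gives $X'R\iota=O_*(\|R\iota\|)$. Moreover,

$$|a_0|\,\|R\iota\|\le\|RZ_0\|+\|RZ\|\le\|RZ_0\|+|\beta|\,(\|ARZ\|+\|Z\|).$$

Since $\|Z\|=O_P(d\sqrt n)=O_P(n\sqrt d)$, this is the required bound. ∎

*Proof of Proposition 5.* Put $N_n=Z'\varepsilon/(\sigma\|Z\|)$. Then

$$\hat\beta-\beta=\frac{\sigma\|Z\|N_n}{Z'AY},\qquad Z'AY=-tZ'ARU.$$

For bounded $d$, Lemma 2 gives $Z'AY\asymp_*nd^2$. For $d\to\infty$, note that given $(A,X,t)$ the variable $Z'AY$ is normal with standard deviation $\sigma|t|\,\|ARZ\|$. Lemma 3 then gives $Z'AY\gtrsim_*n\sqrt d$. The rate follows from Lemma 1.

By definition,

$$T_n^2=\frac{\sigma^2N_n^2}{\hat\sigma^2},\qquad n\hat\sigma^2=\|M_W\varepsilon-(\hat\beta-\beta)M_WAY\|^2,\qquad \frac{\|Z\|^2\|M_WAY\|^2}{(Z'AY)^2}=1+\frac{n-4}{F_n}.$$

Also,

$$M_WAY=-tM_W\varepsilon-t^2M_WR\big(\alpha\iota+(\gamma+\delta t)X+\varepsilon\big).$$

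Lemma 4(a), applied term by term, gives $\varepsilon'M_WAY=O_*(n)$. The cross term in $n\hat\sigma^2$ is therefore $o_*(n)$, and

$$\hat\sigma^2=\sigma^2(1+o_*(1))(1+N_n^2/F_n).$$

Finally, let $d_0\le d=O(1)$. With $P$ and $\ell$ as in Lemma 3, $\|AY\|\ge c\|PU\|/\ell$. Applying Lemma 5 to $\varepsilon/\sigma$ with $M=P$, as in that proof, gives $\|AY\|\gtrsim_*n$.

For any unit vector $q$ independent of $t$, Lemma 4(a) gives

$$q'AY=-tq'U-t^2q'RU=O_*(\sqrt n).$$

Apply this to $Z/\|Z\|$ and to an orthonormal basis of the span of $W$. We get $(Z'AY)^2/\|Z\|^2=O_*(n)$ and $\|M_WAY\|\gtrsim_*n$. Hence $F_n=O_*(1)$. ∎

### A.2 Scaled Specification

Define

$$\bar A=\frac{A+pI}{\sqrt v}=H+\frac p{\sqrt v}\iota\iota',\qquad \bar\Gamma(z)=(\bar A-z)^{-1},\qquad\Gamma(z)=(H-z)^{-1}.$$

The difference $\bar\Gamma(z)-\Gamma(z)$ has rank at most one and norm at most $2/\operatorname{Im}z$. Let $m(z)$ be the Stieltjes transform of the semicircle law. It is the root of $m^2+zm+1=0$ in the upper half-plane, and $|m|\le1$.

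When $v\to\infty$, each $n^{-1}\operatorname{Tr}H^k$ converges in probability to the $k$-th semicircle moment. This is Wigner's theorem in its sparse form (see Tran, Vu and Wang, 2013). In particular, $\|H\|=O_P(n^{1/k})$ for every even $k$.

*Proof of Proposition 4.* Put $\omega_n=w_n/\sqrt v$ and $E=\omega_n/\beta+p/\sqrt v$. Let $\bar Z=Z/v$ and $V=\alpha\iota+\gamma X+\delta AX/w_n$. Since $I-\beta A/w_n=-(\beta/\omega_n)(\bar A-E)$ and $\bar Z'V=0$,

$$\mu_n=\frac{|\Phi(E)|}{\sigma\|\bar\Gamma(E)\bar Z+(\beta/\omega_n)\bar Z\|},\qquad\text{where }\Phi(z)=\bar Z'\bar\Gamma(z)V.$$

*The instrument.* For $x\ne y$,

$$\bar Q_{xy}=(B^2)_{xy}+p\sum_{k\ne x,y}(B_{xk}+B_{ky}).$$

Hence $\mathbb E\|\bar Q-v(H^2-I)\|_F^2=O(d^3+nd)=o(nd^2)$. By (A.2) and the convergence of moments, the inner products of $(H^2-I)X$ with $\iota$, $X$ and $HX$ are $o_P(n)$. Therefore

$$\bar Z=(H^2-I)X+e,\qquad V=\alpha\iota+(\gamma+\delta H/\omega)X+\tilde e,\qquad\|e\|+\|\tilde e\|=o_P(\sqrt n).$$

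*The numerator.* From $(\bar A-\mathrm i)\iota=H\iota+(d/\sqrt v-\mathrm i)\iota$ we get $\|\bar\Gamma(\mathrm i)\iota\|=o_P(\sqrt n)$. Use (A.2), and replace $\bar\Gamma$ by $\Gamma$ in the resulting trace. This gives

$$\frac{\Phi(\mathrm i)}n\to_P\int_{-2}^2\frac{(\lambda^2-1)(\gamma+\delta\lambda/\omega)}{\lambda-\mathrm i}\,\frac{\sqrt{4-\lambda^2}}{2\pi}\,\mathrm d\lambda=(\gamma+\mathrm i\delta/\omega)\,m(\mathrm i)^3\ne0.$$

Since $\|\bar Z\|\,\|V\|=O_P(n)$, Lemma 4(b) gives $\Phi(E)\asymp_*n$. As $\|\bar Z\|=O_P(\sqrt n)$, it remains to compare $\|\bar\Gamma(E)\bar Z\|$ with $n$.

*The case $2|\beta|<\omega$.* Eventually $|E|\ge2+2\tau$ for some fixed $\tau>0$. By the semicircle law and interlacing, only $o_P(n)$ eigenvalues of $\bar A$ lie outside $[-2-\tau,2+\tau]$. Applying Lemma 4(d) to them gives

$$\|\bar\Gamma(E)\bar Z\|\le\|\bar Z\|/\tau+o_*(\sqrt n)\|\bar Z\|=o_*(n).$$

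The instrument is strong.

*The case $2|\beta|>\omega$.* Eventually $|E|\le2-\tau$ for some fixed $\tau>0$. Let $P$ be the spectral projection of $\bar A$ on $[E-K/n,E+K/n]$. Averaging over $E$ gives $\mathbb E[\|Pe\|^2\mid A,X]\le CK\|e\|^2/n=o_P(1)$.

For every vector $q$, the difference $PHq-EPq$ lies within $K\|q\|/n$ of a multiple of $P\iota$. Using this twice, we find a scalar $a$ such that

$$\|P\bar Z-(E^2-1)PX+aP\iota\|=o_*(1).$$

By Lemmas 6(b) and 5, with probability at least $1-CK^{-1/3}$,

$$\|P\bar Z\|\ge c\sqrt K\,|E^2-1|-o_*(1).$$

Now $|E^2-1|\gtrsim_*1$ and $\|\bar\Gamma(E)\bar Z\|\ge n\|P\bar Z\|/K$. Since $K$ is arbitrary, $\|\bar\Gamma(E)\bar Z\|\gtrsim_*n$. The instrument is weak. ∎

### A.3 Supplementary Results

**Lemma 4 (Resolvents at a random argument).** *For each $n$, let $(\lambda_j,c_j)$ be finitely many real random variables, and put $\Phi(z)=\sum_jc_j/(\lambda_j-z)$. Let $t$ be independent of them, with density and support bounded uniformly in $n$.*

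(a) *$\Phi(t)=O_*\big(|\Phi(\mathrm i)|+\sum_j|c_j|/(1+\lambda_j^2)\big)$. In particular, $\Phi(t)=O_*(\sum_j|c_j|)$.*

(b) *Suppose that $\sum_j|c_j|=O_P(s_n)$ and $\Phi(\mathrm iL)\gtrsim_*s_n$, where $1\le L=O_P(1)$ is a function of the $(\lambda_j,c_j)$. Then $\Phi(t)\asymp_*s_n$. These hypotheses hold if*

$$\sum_j|c_j|(1+|\lambda_j|^3)=O_P(s_n)\qquad\text{and}\qquad\max_{k=0,1,2}\Big|\sum_jc_j\lambda_j^k\Big|\gtrsim_*s_n.$$

(c) *Suppose that the law of $t$ is fixed, all $c_j\ge0$, and $\Phi(z)\to_P\mathrm i$ for each $z$ in the upper half-plane. Then $(\Phi(t),t)$ converges in distribution to $(\mathcal C,t)$, with $\mathcal C$ standard Cauchy and independent of $t$.*

(d) *$\big(\sum_jc_j^2/(\lambda_j-t)^2\big)^{1/2}=O_*(\sum_j|c_j|)$.*

*Proof.* Condition on the $(\lambda_j,c_j)$. If all $c_j\ge0$ and $s>0$, then $e^{\mathrm is\Phi}$ is bounded and analytic in the upper half-plane. Writing $\mathcal P_z$ for the Poisson kernel, we have

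$$\int e^{\mathrm is\Phi(u)}\,\mathcal P_z(u)\,\mathrm du=e^{\mathrm is\Phi(z)}. \tag{A.6}$$

(a) Let $\zeta$ be standard Cauchy. For nonnegative $c_j$, (A.6) at $z=\mathrm i$ says that $\Phi(\zeta)$ is Cauchy, with location $\operatorname{Re}\Phi(\mathrm i)$ and scale $\sum_jc_j/(1+\lambda_j^2)$. Splitting general $c_j$ by sign gives

$$\mathbb P\Big(|\Phi(\zeta)|>|\Phi(\mathrm i)|+u\sum_j\frac{|c_j|}{1+\lambda_j^2}\Big)\le\frac Cu.$$

The law of $t$ is at most a constant times that of $\zeta$.

(b) Normalize $s_n=1$. The last display, applied to $\Phi(L\,\cdot)$, gives

$$\mathbb E_\zeta\log^+|\Phi(L\zeta)|\le C+\log^+\sum_j|c_j|.$$

For complex $a$ we have $\mathbb E\log|\zeta-a|\ge\log|\mathrm i-a|$, with equality when $a$ is real. Since $\Phi$ is rational with real poles, factoring it gives Jensen's inequality

$$\mathbb E_\zeta\log|\Phi(L\zeta)|\ge\log|\Phi(\mathrm iL)|.$$

Hence $\mathbb E_\zeta\log^-|\Phi(L\zeta)|=O_P(1)$. The law of $t$ is at most $CL$ times that of $L\zeta$, so Markov's inequality gives $\Phi(t)\gtrsim_*1$. The upper bound is (a).

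For the last assertion, put $m_k=\sum_jc_j\lambda_j^k$. Then

$$z^3\Phi(z)=-(m_0z^2+m_1z+m_2)+\sum_j\frac{c_j\lambda_j^3}{\lambda_j-z}.$$

Let $L\ge1$. By Lagrange interpolation, the quadratic has modulus at least $c\max_k|m_k|$ at one of the points $\mathrm iL,2\mathrm iL,3\mathrm iL$. The last sum is at most $\sum_j|c_j||\lambda_j|^3/L$ at each of them. A suitable $L=O_P(1)$ makes this less than half of $c\max_k|m_k|$.

(c) Take expectations in (A.6). Poisson kernels span a dense subspace of $L^1(\mathbb R)$. Therefore

$$\int\mathbb E e^{\mathrm is\Phi(u)}\,g(u)\,\mathrm du\to e^{-s}\int g$$

for every integrable $g$ and every $s>0$. Negative $s$ follow by conjugation.

(d) Normalize $\sum_j|c_j|=1$. Remove the intervals $|t-\lambda_j|<|c_j|/u$, whose total length is at most $2/u$. On what remains, the integral of $\sum_jc_j^2/(\lambda_j-t)^2$ is at most $2u$. So the sum exceeds $u^2$ on a set of measure at most $4/u$. ∎

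**Lemma 5 (Distance from a line).** *Let $X$ have i.i.d. coordinates with mean zero, variance one and finite fourth moment. Let $M,q,\psi$ be deterministic, with $\|M\|\le1$ and $\|M\|_F^2\ge K\ge4$. Then*

$$\mathbb P\Big(\min_a\|MX+q-a\psi\|^2\le K/4\Big)\le C/K.$$

*Proof.* Let $\Pi$ be the projection off $q$ and $\psi$. The minimum is at least $\|\Pi MX\|^2$. This variable has mean $\|\Pi M\|_F^2\ge K-2\ge K/2$ and variance at most $C\|\Pi M\|_F^2$. Apply Chebyshev's inequality. ∎

**Lemma 6 (Local semicircle law).** *Fix $\tau\in(0,1]$, and let $|E|\le2-\tau$.*

(a) *For each $\epsilon>0$ there are $v_0,C$, depending only on $\tau$ and $\epsilon$, such that for $v\ge v_0$ and $z=E+\mathrm i\eta$ with $0<\eta\le1$,*

$$\mathbb P\Big(\frac1n\sum_x\min\{|\bar\Gamma_{xx}(z)-m(z)|,v\}>\epsilon\Big)\le C(n\eta)^{-1/3}.$$

(b) *There are $v_0,c_0,C>0$, depending only on $\tau$, with the following property. Fix $K$, and let $P$ be the spectral projection of $\bar A$ on $[E-K/n,E+K/n]$. If $v\ge v_0$ and $n\ge n_0(K,\tau)$, then with probability at least $1-CK^{-1/3}$, at least $9n/10$ nodes satisfy $P_{xx}\ge c_0K/n$.*

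*Proof.* (a) By enlarging $C$, we may assume that $n\eta$ is as large as we like. Since $\sum_x|\bar\Gamma_{xx}-\Gamma_{xx}|\le2/\eta$, it suffices to treat $\Gamma$. Let $\rho>0$ be the infimum of $\operatorname{Im}m$ over $|E|\le2-\tau$ and $0<\eta\le2$. Put $\Lambda=100/\rho$, and assume $\epsilon\le\rho/8$.

Let $\Gamma^{(x)}$ be the resolvent of the minor of $H$ without node $x$. Write $\mathbb E_x,\mathbb P_x$ for conditioning on that minor. Let $h$ be column $x$ of $H$ without its diagonal entry. Its entries are independent and centered, with variance $1/n$ and fourth moment at most $1/(nv)$.

We use the standard resolvent identities

$$\Gamma_{xx}=\frac{-1}{z+h'\Gamma^{(x)}h},\qquad\sum_y|\Gamma_{xy}|^2=\frac{\operatorname{Im}\Gamma_{xx}}\eta,\qquad\Gamma_{yy}-\Gamma^{(x)}_{yy}=\frac{\Gamma_{xy}^2}{\Gamma_{xx}}. \tag{A.7}$$

The last two imply

$$\sum_{y\ne x}|\Gamma_{yy}-\Gamma^{(x)}_{yy}|\le1/\eta. \tag{A.8}$$

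The second gives $|\partial_\eta\Gamma_{xx}|\le\operatorname{Im}\Gamma_{xx}/\eta$. Hence $\eta|\Gamma_{xx}|$ and $\eta\operatorname{Im}\Gamma_{xx}$ are nondecreasing in $\eta$.

*Step 1: averaging.* Let $g$ be 1-Lipschitz with $|g|\le L$, where $L\ge1$. Put $\chi_x=g(\Gamma_{xx})-\mathbb E_xg(\Gamma_{xx})$. We claim that for $\eta\le2$,

$$\mathbb E\Big|\frac1n\sum_x\chi_x\Big|^2\le\frac{CL^2}{n\eta}. \tag{A.9}$$

Define $\tilde\chi_1$ like $\chi_1$, with $\Gamma^{(2)}_{11}$ in place of $\Gamma_{11}$. It is a function of the minor without node 2, so it is uncorrelated with $\chi_2$. By exchangeability and (A.8),

$$|\mathbb E\chi_1\overline{\chi_2}|\le4L\,\mathbb E|\Gamma_{11}-\Gamma^{(2)}_{11}|\le\frac{4L}{(n-1)\eta}.$$

Together with $|\chi_x|\le2L$, this proves (A.9).

*Step 2: a tail bound.* Put $N=\min\{v,n\eta\}$. Suppose that $\operatorname{Im}\Gamma^{(x)}_{yy}\ge\rho/2$ on a set $\mathcal J$ of at least $n/2$ nodes. We claim that

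$$\mathbb P_x(|\Gamma_{xx}|>\Lambda)\le2e^{-\rho N/200}. \tag{A.10}$$

The matrix $M=\operatorname{Im}\Gamma^{(x)}$ is positive semidefinite, with $\|M\|\le1/\eta$. Let $\xi=M^{1/2}G$, where $G$ is an independent standard Gaussian vector. Define $\Psi\ge0$ by

$$\Psi^2=\frac v{nN}\sum_{y\in\mathcal J}\Big(1-\cos\big(\sqrt{N/v}\,\xi_y\big)\Big).$$

Since $|1-p+pe^{\mathrm iu}|\le e^{-p(1-p)(1-\cos u)}$,

$$\mathbb E_xe^{-Nh'Mh/2}=\mathbb E_G\mathbb E_xe^{\mathrm i\sqrt N\xi'h}\le\mathbb E_Ge^{-N\Psi^2}.$$

We have $\mathbb E_G\Psi^2\ge\frac v{2N}(1-e^{-N\rho/(4v)})\ge\rho/16$. The identity $1-\cos u=2\sin^2(u/2)$ shows that $\Psi$ is $(2n\eta)^{-1/2}$-Lipschitz in $G$.

For large $n\eta$, the Gaussian Poincaré inequality gives $\mathbb E_G\Psi\ge\sqrt\rho/5$. Gaussian concentration then gives $\mathbb P_G(\Psi^2\le\rho/100)\le e^{-\rho n\eta/100}$. Thus $\mathbb E_xe^{-Nh'Mh/2}\le2e^{-\rho N/100}$. Markov's inequality and $|\Gamma_{xx}|\le1/(h'Mh)$ prove (A.10).

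*Step 3: large diagonal entries.* Choose $\eta_0\in[1,2)$ so that the target height is one of the $\eta_k=2^{-k}\eta_0$. Let $\mathcal G_k$ be the event that

$$\frac1n\sum_x\min\{|\Gamma_{xx}-m|,v\}\le\epsilon\qquad\text{at }E+\mathrm i\eta_k.$$

Fix $k$, write $\eta=\eta_k$, and let $\Omega=\bigcap_{j<k}\mathcal G_j$. It suffices to show that $\mathbb P(\Omega\setminus\mathcal G_k)\le C(n\eta)^{-1/3}$, since these bounds sum geometrically.

Fix a small $\theta>0$, and take $v$ and $n\eta$ large in terms of $\theta$. Below, $C$ depends only on $\tau$, while $C_\theta$ may also depend on $\theta$.

On $\Omega$, (A.8) shows that every minor satisfies the hypothesis of Step 2 at each height $\eta_j$ with $j<k$. By monotonicity of $\eta|\Gamma_{xx}|$, it follows that for $1\le l\le k$,

$$\mathbb P_x(|\Gamma_{xx}|>2^l\Lambda)\le2\exp\big(-\rho\min\{v,2^ln\eta\}/200\big).$$

For $l>k$ this probability is zero, because $|\Gamma_{xx}|\le2^k$. Put

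$$f(w)=\min\{(|w|-2\Lambda)_+,\,v\}.$$

Integrating the tail bound over $[2\Lambda,2\Lambda+v]$ gives $\mathbb E_xf(\Gamma_{xx})\le Ce^{-cN}\le\theta/2$ on $\Omega$.

Let $\Omega'=\Omega\cap\{n^{-1}\sum_xf(\Gamma_{xx})\le\theta\}$. Markov's inequality and (A.9) give two bounds:

$$\mathbb P(\Omega\setminus\Omega')\le C_\theta\min\Big\{e^{-cN},\frac{v^2}{n\eta}\Big\}\le C_\theta(n\eta)^{-1/3}.$$

For the last step, use the second bound if $v\le(n\eta)^{1/3}$ and the first otherwise.

*Step 4: the self-consistent equation.* Let $\phi$ be the radial projection onto the disc of radius $2\Lambda$. Put

$$s=\frac1n\sum_y\phi(\Gamma_{yy}),\qquad s_x=\frac1n\sum_{y\ne x}\phi(\Gamma^{(x)}_{yy}).$$

By (A.8), $|s-s_x|\le C/(n\eta)$.

On $\Omega$ we have $\operatorname{Im}(z+s)\ge\rho/8$. This is immediate for $k=0$. For $k\ge1$, the event $\mathcal G_{k-1}$ and monotonicity give at least $3n/4$ nodes with $\operatorname{Im}\Gamma_{yy}\ge\rho/4$ and $|\Gamma_{yy}|\le4$. It follows that $\operatorname{Im}(z+s_x)\ge\rho/16$.

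Work on $\Omega'$ and fix $x$. By (A.8), $\sum_yf(\Gamma^{(x)}_{yy})\le2\theta n$. So the set

$$\mathcal U=\{y:|\Gamma^{(x)}_{yy}|>2\Lambda+v\}$$

has at most $2\theta n/v$ elements. With $\mathbb P_x$-probability at least $1-4\theta$, node $x$ has no neighbor in $\mathcal U$. In that case $h=h_0-r$, where $h_0$ is $h$ with its $\mathcal U$-coordinates set to zero and $r=pv^{-1/2}1_{\mathcal U}$.

Since $\|r\|^2\le8\theta/n$,

$$|r'\Gamma^{(x)}r|\le\frac{8\theta}{n\eta},\qquad\mathbb E_x|r'\Gamma^{(x)}h_0|^2\le\frac{8\theta}{(n\eta)^2}.$$

For $|w|\le2\Lambda+v$ we have $|w-\phi(w)|=f(w)$ and $|w|^2\le8\Lambda^2+2vf(w)$. Hence $h_0'\Gamma^{(x)}h_0$ has conditional mean within $C\theta$ of $s_x$. By (A.7), its conditional variance is at most

$$\frac1{nv}\sum_{y\notin\mathcal U}|\Gamma^{(x)}_{yy}|^2+\frac2{n^2\eta}\sum_{y\notin\mathcal U}|\Gamma^{(x)}_{yy}|\le C\theta.$$

Altogether, $\mathbb E_x\min\{|h'\Gamma^{(x)}h-s_x|,1\}\le C\sqrt\theta$. The first identity in (A.7) now gives

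$$\mathbb E_x\min\Big\{\Big|\Gamma_{xx}+\frac1{z+s_x}\Big|,\,1\Big\}\le C\sqrt\theta\qquad\text{on }\Omega',\text{ for every }x. \tag{A.11}$$

The point $-1/(z+s_x)$ is fixed by $\phi$. So (A.11) and (A.9) with $g=\phi$ show that $|s+1/(z+s)|\le C\sqrt\theta$ on $\Omega'$, outside an event of probability $C_\theta/(n\eta)$. Since

$$s^2+zs+1=(s-m)(s+z+m),\qquad\operatorname{Im}(s+z+m)\ge\rho,$$

we get $|s-m|\le C\sqrt\theta$.

Now let $g(w)=\min\{|w-m|,1\}$. By (A.11), $\mathbb E_xg(\Gamma_{xx})\le C\sqrt\theta$ for every $x$. By (A.9), $n^{-1}\sum_xg(\Gamma_{xx})\le C\sqrt\theta$ outside a further event of probability $C_\theta/(n\eta)$. Finally,

$$\min\{|w-m|,v\}\le(2\Lambda+1)g(w)+f(w).$$

For small enough $\theta$, the event $\mathcal G_k$ therefore holds on $\Omega$ outside an event of probability $C_\theta(n\eta)^{-1/3}$. This proves (a).

(b) We may assume that $K$ is large. Put $\rho_E=\operatorname{Im}m(E+\mathrm i0)\ge\rho$. Apply (a) with $\epsilon=\rho/500$ at the heights $\eta=K/(8n)$ and $8\eta$. With probability at least $1-CK^{-1/3}$, at least $9n/10$ nodes satisfy $|\operatorname{Im}\bar\Gamma_{xx}-\rho_E|\le\rho_E/4$ at both heights.

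Comparing Poisson kernels inside and outside the spectral window gives

$$\operatorname{Im}\bar\Gamma_{xx}(E+\mathrm i\eta)\le\frac{P_{xx}}\eta+\frac14\operatorname{Im}\bar\Gamma_{xx}(E+8\mathrm i\eta).$$

At each of these nodes, $P_{xx}\ge7\rho\eta/16\ge\rho K/(20n)$. ∎
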